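# Learning Monge Maps for Unknown Elastic Costs from Intermediate Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

The Monge map between two probability measures on $\mathbb R^d$ depends on the cost, and the two measures do not reveal which cost is the right one. We consider elastic costs $h(z)=\frac12|z|^2+\tau(z)$ whose convex regularizer $\tau$ is *unknown*. We assume that $n$ unpaired samples of the displacement interpolation are available at each of a few known times. In this model we prove three results.

*(i)* For compactly supported measures and maps generated by a strongly concave potential with Lipschitz gradient, **three** snapshots suffice, for every convex $\tau$, smooth or not. A convex procedure that involves no cost has squared $L^2$ risk $n^{-\min(1/2,\,2/d)}$. This is minimax optimal for $d\ge2$, up to a logarithm when $d=4$.

*(ii)* Among smooth costs and smooth interpolations with nondegenerate displacements, **five** snapshots determine the map in every dimension. This needs no concavity, but the source must be regular and the fifth time must avoid a countable set that depends on the map. Every prescribed finite set of times fails in some dimension.

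*(iii)* On uniformly smooth families of costs and interpolations, with compactly supported marginals, finitely many snapshots give risk $n^{-1/2}$ in every dimension. Their number depends on the family.

## 1 Introduction

Optimal transport (OT) is often used to infer how individuals move when only populations can be observed, as in single-cell experiments (Schiebinger et al., 2019). The answer depends on the cost. Cuturi et al. (2023) showed that adding a regularizer to the squared-Euclidean cost gives Monge maps with structured displacements, for instance sparse ones. Klein et al. (2023) showed how to generate such maps from concave potentials, and proposed to learn the regularizer from unpaired source and target samples.

We study the question behind that proposal: *when can unpaired data recover the Monge map of a cost that is not known?*

**Two marginals cannot select a cost.** If the marginals have compact support and the source has a density, every elastic cost has a Monge map that fits both marginals exactly. Choosing among these maps takes either a prior or more data. Statistical guarantees for map estimation therefore usually fix the cost (Hütter and Rigollet, 2021; Manole et al., 2024; Klein et al., 2023, Theorem 1). Identifiability results in inverse OT use observed couplings or optimal values (González-Sanz et al., 2023; Peyré et al., 2026).

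**Snapshots carry geometric information.** Time-course experiments offer another kind of data: the population at intermediate times. Snapshots have been used to fit Riemannian metrics (Scarvelis and Solomon, 2022) and distributions of straight trajectories (Karimi et al., 2021). Rotational motion can be invisible in such data (Weinreb et al., 2018), and the consistency theory of Lavenant et al. (2024) assumes that the drift is a Euclidean gradient. Nguyen and Malysheva (2026) study what snapshots determine beyond gradient fields. Sergeev et al. (2026) give examples of ambiguity for second-order dynamics observed at finitely many times.

In our model, particles travel on straight lines at constant speed, and their assignment is optimal for *some* elastic cost. The velocity field is in general not a gradient. To our knowledge, no earlier result recovers the map from finitely many unpaired snapshots when the cost ranges over such a nonparametric class.

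**Contributions.** Our main tool is a *certificate*: a sum of functions of a particle's positions at the observed times that detects deviations from the true map. Its mean is determined by the snapshots. It depends on the unknown cost, but our estimators never need to compute it.

- In §3 we treat the maps generated by Klein et al. (2023), when the potential is strongly concave with Lipschitz gradient and the supports are bounded. Three snapshots give the minimax rate for $d\ge2$, up to a logarithm at $d=4$, uniformly over all convex regularizers of any strength. For $d\ge5$, knowing the cost to be squared-Euclidean would not improve the rate.
- In §4 we drop concavity. For regular sources and nondegenerate smooth interpolations, four fixed times and one generic time determine the map, in any dimension. A construction based on the alternating group shows that prescribed times alone cannot do this.
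- In §5 we drop nondegeneracy and the regularity of the source. For uniformly smooth interpolations defined on all of $\mathbb R^d$, finitely many snapshots determine the optimal plan stably among *all* couplings on a bounded set. This gives the rate $n^{-1/2}$.

## 2 Background: Elastic Costs and Snapshots

**Elastic costs.** An *elastic cost* is a function $h=\frac12|\cdot|^2+\tau$ with $\tau:\mathbb R^d\to\mathbb R$ convex. Moving $x$ to $y$ costs $h(y-x)$. The regularization strength is absorbed in $\tau$, and we do not assume symmetry. The map $\nabla h^*=\operatorname{prox}_\tau$ is 1-Lipschitz. For compactly supported marginals with an absolutely continuous source, the optimal plan is unique and is given by a map (Santambrogio, 2015, Theorem 1.17).

**Snapshots.** For a plan $\pi$, let $\pi_t$ be the law of $(1-t)x+ty$ under $\pi$. For a map $T=\mathrm{Id}+v$ and a source $\mu$, put
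$$T_t=\mathrm{Id}+tv,\qquad \mu_t=(T_t)_\sharp\mu .$$
We call $\pi_t$ and $\mu_t$ *snapshots*. At each observed time $t$ we have the empirical measure $\hat\mu_t$ of $n$ i.i.d. samples from $\mu_t$. Samples at different times are independent.

We write $\mathbb B$ for the closed unit ball and $\|\cdot\|_{C^k}$ for the $W^{k,\infty}$ norm. For a signed measure $\sigma$, set
$$\|\sigma\|_*=\sup\Big\{\int f\,d\sigma:\ \|f\|_{C^d(\mathbb R^d)}\le1\Big\}.$$
The standard entropy bound for smooth functions gives $\mathbb E\|\hat\mu_t-\mu_t\|_*\lesssim n^{-1/2}$ for measures in a fixed ball (van der Vaart and Wellner, 1996, Theorems 2.7.1 and 2.14.2).

**Polynomial costs.** We start from a moment argument of a kind familiar in tomography and ensemble observability (Zeng et al., 2016).

**Lemma 1.** *Given $K$ distinct times $t_j$ and a polynomial $P$ of degree less than $K$, there are polynomials $P_j$ such that $P(z)=\sum_jP_j(x+t_jz)$ for all $x,z$.*

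*Let $\pi$ be compactly supported and uniquely $h$-optimal, and let $\pi'$ have the same marginals. Then $\pi'=\pi$ if the two plans share infinitely many snapshots. The same holds if they share $K$ snapshots and $h$ is a polynomial of degree less than $K$.*

*Proof.* If $P$ is homogeneous of degree $k<K$, then $P(z)$ is the coefficient of $t^k$ in $P(x+tz)$. Lagrange interpolation expresses this coefficient through the values at the $t_j$. Summing over homogeneous parts proves the identity.

Thus $K$ snapshots determine the moments of $y-x$ of order less than $K$, and infinitely many determine its law. In both cases $\pi'$ has the same cost as $\pi$. ∎

**Subspace costs.** Lemma 1 applies with three snapshots to the costs $\frac12z^\top Qz$ of Klein et al. (2023), where $Q=I+\gamma A^\perp$ and $A^\perp$ is a nontrivial orthogonal projection.

Suppose moreover that $\mu$ has a density, positive on an open set where $v$ is $C^1$, and that the matrices $Q\,Dv(x)$ on this set span the symmetric matrices. This is a spanning condition of the type used by Peyré et al. (2026) for paired data. If another subspace cost $Q'$ fits the three snapshots, it has the same Monge map, so $Q'Dv(x)$ is symmetric too. Then $Q'Q^{-1}S$ is symmetric for every symmetric $S$, so $Q'Q^{-1}$ is scalar. Comparing smallest eigenvalues gives $Q'=Q$. Three unpaired snapshots then identify both $\gamma$ and the subspace.

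For nonpolynomial costs, Lemma 1 needs infinitely many snapshots. The rest of the paper uses finitely many.

## 3 Three Snapshots for Concave Potentials

Following Klein et al. (2023, §3), an elastic cost $h$ and a concave function $g$ define the $h$-optimal map
$$T_g^h(x)=\operatorname*{argmin}_y\ h(y-x)-g(y).$$
Fix $0<m<L$. Let $\mathcal C$ be the class of pairs $(\mu,T_g^h)$ such that:

- $h$ is any elastic cost;
- $g$ is $m$-strongly concave and $\nabla g$ is $L$-Lipschitz;
- $\mu$ and $(T_g^h)_\sharp\mu$ are supported in $\mathbb B$.

Neither measure needs a density.

### 3.1 An Estimator without a Cost

Fix $t\in(0,1)$. Let $(X_i)$, $(Z_k)$ and $(Y_j)$ be the samples at times $0$, $t$ and $1$. Over doubly stochastic $n\times n$ matrices $P,Q$, solve the second-order cone program
$$V_n=\min_{P,Q}\ \frac1n\sum_{k}\Big|Z_k-(1-t)\sum_iP_{ki}X_i-t\sum_jQ_{kj}Y_j\Big|. \tag{1}$$
This is a three-marginal form of barycentric weak transport (Gozlan et al., 2017). From a minimizer, define
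$$\hat\pi=\frac1n\sum_{i,j,k}P_{ki}Q_{kj}\,\delta_{(X_i,Y_j)},\qquad
\hat T\in\operatorname*{argmin}_{\operatorname{Lip}(S)\le1+L}\int|y-S(x)|^2d\hat\pi .$$
The plan $\hat\pi$ has no tuning parameter. The map $\hat T$ is obtained from a finite convex program and a Kirszbraun extension.

### 3.2 Statistical Aspects

Set $r_n=n^{-1/2}$ for $d\le3$, $r_n=n^{-1/2}\log(1+n)$ for $d=4$, and $r_n=n^{-2/d}$ for $d\ge5$.

**Theorem 1.** *For every $(\mu,T)\in\mathcal C$, the plan $(\mathrm{Id},T)_\sharp\mu$ is the only plan with snapshots $\mu_0,\mu_t,\mu_1$, and*
$$\mathbb E\|\hat T-T\|^2_{L^2(\mu)}\le C_d\Big(\frac{L}{m\,t(1-t)}+(1+L)^2\Big)r_n .$$
*Conversely, for $d\ge2$ and any fixed finite set of observed times,*
$$\inf_{\tilde T}\ \sup_{(\mu,T)\in\mathcal C}\mathbb E\|\tilde T-T\|^2_{L^2(\mu)}\ge c\max\{n^{-1/2},n^{-2/d}\},$$
*with $c>0$ independent of $n$. The bound $n^{-2/d}$ holds even if $\tau=0$ is known. The bound $n^{-1/2}$ holds already for linear maps and unknown subspace costs. If only times $0$ and $1$ are observed, the minimax risk does not tend to zero.*

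The upper bound does not involve $\tau$. It therefore covers $\ell_1$, group-sparse and subspace penalties of arbitrary strength. The proof is in Appendix A and rests on the following certificate.

**Proposition 1.** *Let $(\mu,T_g^h)\in\mathcal C$ and $T=T_g^h=\mathrm{Id}+v$. For $s\in[0,1]$, let*
$$u_s(x)=\min_z\ (1-s)h(z)-g\big(x+(1-s)z\big).$$
*Then $u_s$ is convex with $L$-Lipschitz gradient, $\nabla u_s(T_sx)=-\nabla g(Tx)$, and $v$ is $L$-Lipschitz. Moreover,*
$$G(x,y):=(1-t)u_0(x)+t\,u_1(y)-u_t\big((1-t)x+ty\big)\ \ge\ \tfrac m2\,t(1-t)\,|y-Tx|^2, \tag{2}$$
*and $G(x,Tx)=0$.*

*Proof.* The function $u_s$ is a partial minimum of a jointly convex function, so it is convex. Also $u_s-\frac L2|\cdot|^2$ is an infimum of concave functions. Hence $\nabla u_s$ exists and is $L$-Lipschitz.

The optimality condition for $Tx$ is $\nabla g(Tx)\in\partial h(v(x))$. It shows that $z=v(x)$ attains the minimum defining $u_s(T_sx)$. Therefore
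$$u_s(T_sx)=(1-s)h(v(x))-g(Tx),\qquad \nabla u_s(T_sx)=-\nabla g(Tx).$$
The first identity gives $G(x,Tx)=0$. The second gives $v=\operatorname{prox}_\tau(-\nabla u_0)$, which is $L$-Lipschitz.

For arbitrary $y$, the choice $z=v(x)$ gives
$$u_t\big((1-t)x+ty\big)\le(1-t)h(v(x))-g\big((1-t)Tx+ty\big).$$
Since $u_1=-g$, the terms containing $h$ cancel in $G$, and
$$G(x,y)\ge g\big((1-t)Tx+ty\big)-(1-t)g(Tx)-t\,g(y).$$
Strong concavity now gives (2). ∎

## 4 Five Snapshots for Nondegenerate Smooth Flows

We now allow maps that contract in some directions and expand in others.

**Definition 1.** Let $\mu$ have compact support $\Omega$. A *smooth flow* from $\mu$ is a pair $(h,v)$, consisting of a $C^\infty$ elastic cost and a field $v\in C^\infty(\mathbb R^d;\mathbb R^d)$, with the following properties. The map $T=\mathrm{Id}+v$ is $h$-optimal for $\mu$, and on some open set $U\supset\Omega$:

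- $\nabla h(v)=\nabla\phi$ for a smooth function $\phi$;
- each $T_t$, $0\le t\le1$, is a diffeomorphism onto its image.

The flow is *nondegenerate* if $\int_\Omega|\det Dv|^{-\theta}dx<\infty$ for some $\theta>0$.

Nondegeneracy holds whenever $\det Dv$ vanishes only to finite order on $\Omega$. The eigenvalues of $Dv$ may have either sign and may cross zero.

We call $\mu$ *regular* if $\Omega$ is a finite union of convex bodies and $\mu$ has a density between two positive constants on $\Omega$.

**Theorem 2.** *Let $\mu$ be regular, and fix $0=t_0<t_1<t_2<t_3=1$. For each nondegenerate smooth flow $(h,v)$ from $\mu$, there is a countable set $\mathcal N$ such that the following hold for every $t_4\in[0,1]\setminus\mathcal N$.*

*(a) Every nondegenerate smooth flow $(h',v')$ with the same snapshots at $t_0,\dots,t_4$ satisfies $v'=v$ on $\Omega$.*

*(b) Let $\mathcal V\ni v$ be a compact subset of $C^\infty(\mathbb R^d;\mathbb R^d)$ consisting of fields of nondegenerate smooth flows from $\mu$. Let $\hat v$ minimize $\sum_{j=0}^4\|(\mathrm{Id}+t_jv')_\sharp\hat\mu_0-\hat\mu_{t_j}\|_*$ over $v'\in\mathcal V$. Then for each $\eta\in(0,1)$,*
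$$\mathbb E\|\hat v-v\|^2_{L^\infty(\Omega)}\le Cn^{-1/(2+\eta)},$$
*where $C$ depends on $\mu$, the flow, $\mathcal V$, $\eta$ and the times.*

In particular, a uniformly random fifth time works almost surely. In the proof (Appendix B), four snapshots leave only countably many candidate maps, although the cost ranges over an infinite-dimensional class. The fifth snapshot excludes all the wrong ones.

### 4.1 A Four-Time Certificate

For a smooth flow, define on $T_t(U)$
$$v_t=v\circ T_t^{-1},\qquad \phi_t=(\phi+t\,h\circ v)\circ T_t^{-1}.$$
Let $D_h(z,z')=h(z)-h(z')-\nabla h(z')\cdot(z-z')$. It satisfies $D_h(z,z')\ge\frac12|z-z'|^2$.

Differentiating $\phi_t(T_tx)=\phi(x)+th(v(x))$ in $x$ and in $t$ gives $\nabla\phi_t=\nabla h(v_t)$ and $\partial_t\phi_t+v_t\cdot\nabla\phi_t=h(v_t)$. This yields the classical verification identity of Hamilton–Jacobi theory:
$$\frac d{dt}\phi_t(x+tz)=h(z)-D_h\big(z,v_t(x+tz)\big). \tag{3}$$
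The term $h(z)$, whose mean we cannot observe, is constant in time. Higher divided differences remove it, and the third one has a sign near the true map, up to a cubic error.

**Proposition 2.** *Let $-\Lambda(x,z)$ be the divided difference of $t\mapsto\phi_t(x+tz)$ at $t_0,\dots,t_3$. There are $c,C,\varepsilon_0>0$ such that, for $x\in\Omega$ and $|w|\le\varepsilon_0$,*
$$\Lambda(x,v(x))=0,\qquad \Lambda(x,v(x)+w)\ge c\,|Dv(x)w|^2-C|w|^3. \tag{4}$$

*Proof.* The set $\{(t,T_tx):t\in[0,1],\,x\in U\}$ is relatively open in $[0,1]\times\mathbb R^d$. By compactness, for small $\varepsilon_0$ the function
$$F(t,x,w)=D_h\big(v(x)+w,\ v_t(T_tx+tw)\big)$$
is defined and smooth for the stated $x,w$ and all $t\in[0,1]$. By (3) and the mean value theorem for divided differences, $\Lambda(x,v(x)+w)=\frac16\partial_t^2F(t,x,w)$ for some $t\in[0,1]$.

Put $B=Dv(x)$ and $H=\nabla^2h(v(x))$. Since $HB=\nabla^2\phi(x)$ is symmetric, $B$ has an $H$-orthonormal eigenbasis with real eigenvalues $b_i$. Each $I+tB$ is invertible, so $1+tb_i>0$ on $[0,1]$. Also $Dv_t(T_tx)=B(I+tB)^{-1}$, and hence
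$$v(x)+w-v_t(T_tx+tw)=(I+tB)^{-1}w+O(|w|^2).$$
In the eigenbasis, the second-order Taylor polynomial of $F$ in $w$ is therefore $\frac12\sum_iw_i^2(1+tb_i)^{-2}$. Since $F$ is jointly smooth,
$$\partial_t^2F=3\sum_i\frac{b_i^2w_i^2}{(1+tb_i)^4}+O(|w|^3),$$
uniformly in $t$ and $x$. This proves (4). ∎

### 4.2 Prescribed Times Can Fail

The exceptional set in Theorem 2 cannot be removed, even if five is replaced by a larger constant.

**Theorem 3.** *For any times $0=t_1<\dots<t_K=1$, there are two nondegenerate smooth flows in dimension $(K+1)^2$, from the same regular source, with equal snapshots at all these times. Their maps differ at every point of the support.*

Different families of lines with common snapshots are known as ghost particles (Alberti et al., 2019). Here *each* family must also be optimal for an elastic cost. In Appendix B the two families are indexed by the even and the odd permutations.

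## 5 Stable Recovery among All Couplings

A *global flow* is a pair $(h,v)$ as in Definition 1 for which the two listed conditions hold with $U=T_t(U)=\mathbb R^d$. Optimality is then automatic, by integrating (3). For example, $v=\operatorname{prox}_\tau(\nabla\phi)$ gives a global flow whenever $\tau$ and $\phi$ are smooth and $\sup\|\nabla^2\phi\|<1$.

A family of global flows is *bounded* if $h$, $v$, $T_t^{-1}$ and each of their derivatives are bounded on each ball, uniformly over the family and over $t\in[0,1]$.

**Theorem 4.** *Fix $0=t_0<\dots<t_{2d}=1$ and a bounded family $\mathcal F$ of global flows. There is a finite $K$ such that, for every set $\mathcal T\subset[0,1]$ of $K$ times containing these, the following holds with a constant $C=C(\mathcal F,\mathcal T)$.*

*For every $(h,v)\in\mathcal F$, every $\mu$ with $\mu$ and $T_\sharp\mu$ supported in $\mathbb B$, and every plan $\pi'$ on $\mathbb B\times\mathbb B$,*
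$$\int|y-Tx|^2d\pi'\le C\sum_{t\in\mathcal T}\|\pi'_t-\mu_t\|_* . \tag{5}$$
*Moreover, an estimator defined by two convex problems, neither involving $h$, satisfies*
$$\mathbb E\|\hat T-T\|^2_{L^2(\mu)}\le Cn^{-1/2}.$$
*For $d\ge2$, this rate is minimax optimal whenever $\mathcal F$ contains the linear flows of Appendix A.3.*

Approximating $h$ by a polynomial and using Lemma 1 would leave an additive error in (5). The next lemma turns that error into a small multiple of the left side, which can be absorbed.

**Lemma 2.** *For $\mathcal F$ and $t_0,\dots,t_{2d}$ as above, there are $s,R,C$ with the following property. For each $(h,v)\in\mathcal F$ and each smooth function $r$, there are functions $a_0,\dots,a_{2d}$ with $\|a_j\|_{C^{d+2}}\le C\|r\|_{C^s(R\mathbb B)}$ such that*
$$\Big|r(z)-\sum_{j=0}^{2d}a_j(x+t_jz)\Big|\le C\|r\|_{C^s(R\mathbb B)}\,|z-v(x)|^2\qquad(x\in\mathbb B,\ |z|\le2). \tag{6}$$

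The same lemma gives a version of Theorem 2(a) without nondegeneracy.

**Corollary 1.** *Fix $t_0,\dots,t_{2d}$ as above, a global flow, and a source $\mu$ with $\mu$ and $T_\sharp\mu$ supported in $\mathbb B$. For all but countably many choices of one further time, the $2d+2$ snapshots determine $T$ $\mu$-almost everywhere among all global flows.*

The proofs are in Appendix C.

**Conclusion.** In the classes studied here, a few intermediate snapshots can replace knowledge of the cost. The results assume an exact displacement interpolation observed at known times. They identify the map; we identify the cost itself only for subspace costs, under the spanning condition of §2. We do not know whether five is the smallest possible number in Theorem 2, or whether $K$ in Theorem 4 can be bounded in terms of $d$ alone.

## A Proofs from Section 3

### A.1 Identification and upper bound in Theorem 1

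The integral of $G$ against a plan depends only on its three snapshots, and it vanishes for the true plan. Identification follows from (2).

Adding the same linear function to $\tau$ and $g$ does not change $T$. We may thus assume that $\nabla g(Tx_0)=0$ for some $x_0\in\operatorname{supp}\mu$. By Proposition 1, $\nabla u_t$ vanishes at $T_tx_0\in\mathbb B$, so $u_t$ is $2L$-Lipschitz on $\mathbb B$.

Apply Jensen's inequality for each $k$, with the weights $P_{ki}Q_{kj}$. This gives
$$\int u_t\,d\hat\pi_t\ge\frac1n\sum_ku_t\big((1-t)(PX)_k+t(QY)_k\big)\ge\int u_t\,d\hat\mu_t-2LV_n .$$
The marginals of $\hat\pi$ are $\hat\mu_0$ and $\hat\mu_1$, so
$$\int G\,d\hat\pi\le\Big[(1-t)\int u_0\,d\hat\mu_0+t\int u_1\,d\hat\mu_1-\int u_t\,d\hat\mu_t\Big]+2LV_n .$$
The bracket has mean $\int G(x,Tx)\,d\mu=0$. Writing $\mathcal E=\int|y-Tx|^2d\hat\pi$, we obtain
$$\mathbb E\,\mathcal E\le\frac{4L}{m\,t(1-t)}\,\mathbb EV_n. \tag{7}$$

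To bound $V_n$, let $\delta_s=\sup_u|\int u\,d(\hat\mu_s-\mu_s)|$, where $u$ ranges over convex 1-Lipschitz functions on $\mathbb B$. Modulo constants, this class has sup-norm metric entropy $O(\varepsilon^{-d/2})$ (Bronshtein, 1976). Dudley's bound then gives $\mathbb E\delta_s\le C_dr_n$, as in Chizat et al. (2020).

For probability measures $\rho,\alpha$ on $\mathbb B$, let $M(\rho,\alpha)$ be the largest value of $\mathbb E\,p\cdot x$ over couplings with $p\sim\rho$ and $x\sim\alpha$. In the Kantorovich dual, the potential integrated against $\alpha$ can be taken convex and 1-Lipschitz. Hence
$$|M(\rho,\hat\mu_s)-M(\rho,\mu_s)|\le\delta_s\quad\text{for every }\rho .$$
Gluing a coupling of $\rho$ and $\mu_t$ to the true plan gives
$$M(\rho,\mu_t)\le(1-t)M(\rho,\mu_0)+tM(\rho,\mu_1).$$
Write each norm in (1) as a maximum over $p_k\in\mathbb B$, and apply the bilinear minimax theorem. With $\rho=\frac1n\sum_k\delta_{p_k}$, we get
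$$V_n\le\sup_\rho\big[M(\rho,\hat\mu_t)-(1-t)M(\rho,\hat\mu_0)-tM(\rho,\hat\mu_1)\big]\le\delta_t+(1-t)\delta_0+t\delta_1. \tag{8}$$

Finally, $T$ is feasible in the definition of $\hat T$, so $\|\hat T-T\|_{L^2(\hat\mu_0)}\le2\mathcal E^{1/2}$. Since $\hat T-T$ is $2(1+L)$-Lipschitz,
$$\|\hat T-T\|_{L^2(\mu)}\le2\mathcal E^{1/2}+2(1+L)W_2(\mu,\hat\mu_0).$$
Also
$$W_2^2(\mu,\hat\mu_0)=\int|x|^2d(\hat\mu_0-\mu)+2M(\mu,\mu)-2M(\mu,\hat\mu_0)\le4\delta_0 .$$
Together with (7) and (8), this proves the upper bound. ∎

### A.2 The lower bound $n^{-2/d}$

Suppose $K$ times are observed. Take $\tau=0$ and $\lambda=(m+L)/2$. Let $\mu$ be uniform on $2Kn$ points $x_i\in\frac12\mathbb B$, chosen so that the points $y_i=x_i/(1+\lambda)$ are $\delta$-separated, with $\delta\asymp n^{-1/d}$.

Choose a smooth $\psi$ supported in the interior of $\frac12\mathbb B$, with $\psi(y)=y\cdot e_1$ on $\frac14\mathbb B$. For signs $\omega_i=\pm1$, put
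$$g_\omega(y)=-\frac\lambda2|y|^2+\varepsilon\delta^2\sum_i\omega_i\,\psi\Big(\frac{y-y_i}\delta\Big).$$
For a small fixed $\varepsilon$, these potentials define members of $\mathcal C$. The equation $y-x=\nabla g_\omega(y)$ gives
$$T_\omega(x_i)=y_i+\frac{\varepsilon\delta\,\omega_i}{1+\lambda}\,e_1 .$$
Draw the signs independently and uniformly, and reveal the index of each sampled particle to the estimator. With probability at least $\frac12$, particle $i$ is never sampled. Its sign is then independent of the data. The Bayes risk is therefore at least $\frac12\varepsilon^2\delta^2(1+\lambda)^{-2}$. ∎

### A.3 The lower bound $n^{-1/2}$, and two snapshots

Choose $\lambda,\kappa$ with $m<\lambda<\kappa\lambda<L$. Writing $E_{ij}$ for the matrix units, set
$$N=E_{12}+\kappa E_{21},\qquad M_+=\frac{I}{1+\lambda}+\varepsilon N,\qquad M_-=M_+^\top,$$
$$Q_+=I+(\kappa-1)E_{11},\qquad Q_-=I+(\kappa-1)E_{22}.$$
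The matrices $Q_\pm M_\pm$ are symmetric, and hence so are $Q_\pm M_\pm^{-1}$. Thus $x\mapsto M_\pm x$ equals $T_g^h$ for
$$h(z)=\tfrac12z^\top Q_\pm z,\qquad g(y)=\tfrac12y^\top Q_\pm(I-M_\pm^{-1})y .$$
These are subspace costs, and $\nabla^2g\to-\lambda Q_\pm$ as $\varepsilon\to0$.

Let $\mu$ have density $\psi^2$, where $\psi$ is now smooth, radial and supported in $\frac12\mathbb B$. For all small $\varepsilon$, both models belong to $\mathcal C$. As $\varepsilon$ varies, they form a bounded family of global flows.

By rotational invariance, their snapshots are $(S_t^\pm)_\sharp\mu$, where
$$S_t^\pm=\big[((1-t)I+tM_\pm)((1-t)I+tM_\pm)^\top\big]^{1/2}.$$
We have $(S_t^+)^2-(S_t^-)^2=t^2\varepsilon^2(NN^\top-N^\top N)$, so $S_t^+-S_t^-=O(\varepsilon^2)$. The map $S\mapsto(\det S)^{-1/2}\psi(S^{-1}\cdot)$ is $C^1$ into $L^2$. The squared Hellinger distance between the two laws of the full data is therefore $O(Kn\varepsilon^4)$.

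The squared $L^2(\mu)$ distance between the maps is of order $\varepsilon^2$. Le Cam's two-point bound with $\varepsilon=cn^{-1/4}$ proves the claim.

For two snapshots, fix a small $\varepsilon>0$. The symmetric matrix $S_1^+$ defines a member of $\mathcal C$ with $\tau=0$. It has the same source and target as the nonsymmetric matrix $M_+$, so no amount of data separates these two maps. ∎

## B Proofs from Section 4

### B.1 Proof of Theorem 2

**Step 1: local stability.** Fix $\eta\in(0,1)$ and an integer $s\ge d(1+2/\theta)/\eta$. We claim that for every $R$ there are $a_0,C>0$ with the following property. If $v'=v+w$ is smooth, $\|w\|_{C^s(\Omega)}\le R$, and $a:=\|w\|_{L^\infty(\Omega)}\le a_0$, then
$$a^{2+\eta}\le C\sum_{j=0}^3\|\mu'_{t_j}-\mu_{t_j}\|_*,\qquad \mu_t'=(\mathrm{Id}+tv')_\sharp\mu. \tag{9}$$

Assume $a>0$. Choose a convex body of $\Omega$ on which $|w|$ attains $a$. On this body the interpolation inequality
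$$\|Dw\|_\infty\le C\|w\|_\infty^{1-1/s}\|w\|_{C^s}^{1/s}$$
shows that $|w|\ge a/2$ within distance $ca^{1/s}$ of a maximizer. Hence $|w|\ge a/2$ on a set $E\subset\Omega$ of volume at least $ca^{d/s}$.

By nondegeneracy and Markov's inequality, the set $\{|\det Dv|<\beta\}\cap\Omega$ has volume at most $C\beta^\theta$. Take $\beta=c'a^{d/(s\theta)}$ with $c'$ small. Then $|\det Dv|\ge\beta$ on at least half of $E$. There $|Dv\,w|\ge c\beta a$, since $Dv$ is bounded. Thus
$$\int|Dv\,w|^2d\mu\ge c\,a^{2+d/s+2d/(s\theta)}\ge c\,a^{2+\eta}.$$

The function $\Lambda(x,z)$ is a fixed linear combination of the functions $\phi_{t_j}(x+t_jz)$. Cut off each $\phi_{t_j}$ outside a neighborhood of $T_{t_j}(\Omega)$. For small $a_0$ this does not change the values used in (4). Integrating (4) gives
$$c\,a^{2+\eta}-Ca^3\le\int\big[\Lambda(x,v'(x))-\Lambda(x,v(x))\big]d\mu\le C\sum_{j=0}^3\|\mu'_{t_j}-\mu_{t_j}\|_* .$$
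Since $\eta<1$, this proves (9) for small $a_0$.

**Step 2: countably many candidates.** Let $\mathcal S$ be the set of restrictions to $\Omega$ of the fields of all nondegenerate smooth flows that match the first four snapshots. Since $\Omega$ is the closure of its interior, a restriction determines all its derivatives on $\Omega$. Give $\mathcal S$ the topology of uniform convergence of each derivative on $\Omega$. This topology is second countable.

Apply Step 1 at each element of $\mathcal S$, using that element's own cost and exponent $\theta$. It shows that every element is isolated. Hence $\mathcal S$ is countable.

**Step 3: the fifth time.** The true plan is uniquely $h$-optimal. By Lemma 1, each element of $\mathcal S$ other than $v|_\Omega$ matches its snapshots at only finitely many times. Let $\mathcal N$ be the union of these finite sets. This proves (a).

**Step 4: estimation.** Let $\Delta(v')=\sum_{j=0}^4\|\mu'_{t_j}-\mu_{t_j}\|_*$. This function is continuous on $\mathcal V$. By (a) and compactness, it is bounded below by a positive constant where $\|v'-v\|_{L^\infty(\Omega)}\ge a_0$. Together with (9), this gives
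$$\|v'-v\|_{L^\infty(\Omega)}^{2+\eta}\le C\Delta(v')\qquad(v'\in\mathcal V).$$
Composition with $\mathrm{Id}+tv'$, followed by a fixed cutoff, is bounded on $C^d$ uniformly over $\mathcal V$. The empirical objective therefore differs from $\Delta$ by at most $C\sum_j\|\hat\mu_{t_j}-\mu_{t_j}\|_*$, uniformly on $\mathcal V$. Hence $\mathbb E\Delta(\hat v)\le Cn^{-1/2}$, and Jensen's inequality proves (b). ∎

### B.2 Proof of Theorem 3

**Two families of lines.** Identify $\mathbb R^d$ with the square matrices indexed by $\{0,\dots,K\}$, with the Frobenius norm. Identify a permutation $\sigma$ with the matrix given by $\sigma e_i=e_{\sigma(i)}$. Define a matrix $M$ and lines $\ell_\sigma$ by
$$Me_0=0,\qquad Me_j=t_j(e_j-e_0)\quad(1\le j\le K),\qquad \ell_\sigma(t)=(tI-M)\sigma .$$
The transposition $s_j=(0\ j)$ equals $I-(e_j-e_0)(e_j-e_0)^\top$, and $(t_jI-M)(e_j-e_0)=0$. Hence
$$\ell_{s_j\sigma}(t_j)=\ell_\sigma(t_j). \tag{10}$$
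The even and the odd permutations thus give the same multiset of positions at every $t_j$.

**Reassignments leave the convex hull.** Fix one parity class, and let $\mathcal K$ be its convex hull. We claim that for distinct $\sigma,\sigma'$ in this class,
$$\ell_{\sigma'}(1)-\ell_\sigma(0)\notin\mathcal K. \tag{11}$$
The left side is $W\sigma'$, where $W=I+M(\rho-I)$ and $\rho=\sigma\sigma'^{-1}$ is even and is not the identity. If (11) fails, $W$ is a convex combination of even permutations.

When $i\ne0$ and $\rho(i)\ne0$, we have $W_{0i}=t_i-t_{\rho(i)}$. The entries of $W$ are nonnegative, so $\rho(i)\le i$ for every $i\ne0$. The only nontrivial cycle of $\rho$ therefore contains $0$. Since $\rho$ is even, this cycle has length at least three.

Put $i=\rho(0)$. Then $0<\rho(i)<i$, so $W_{0i}>0$. Some even permutation $\omega$ with positive weight in the combination must have $\omega(i)=0$. Column $0$ of $W$ is supported on $\{0,i\}$, which forces $\omega(0)=i$.

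Every column $k\neq0$ of $W$ is supported on $\{0,\rho(k),k\}$. Thus $\omega$ permutes the complement of $\{0,i\}$ and satisfies $\omega(k)\le k$ there. It must fix that complement pointwise. So $\omega$ is a transposition, which is odd. This contradiction proves (11).

Two lines of the same class never meet in $[0,1]$. Indeed, a meeting at time $t$ would make the left side of (11) equal to $t\sigma+(1-t)\sigma'\in\mathcal K$.

**Smooth flows.** Let $\mu$ be uniform on the balls of a small radius $\delta$ around the points $\ell_\sigma(0)$ of the class. By (10) at $t_1=0$, this measure is the same for both classes. On slightly larger balls, set
$$v(\ell_\sigma(0)+\xi)=\sigma+\xi ,$$
and extend $v$ smoothly to $\mathbb R^d$. On these balls $Dv=I$ and $T_t(\ell_\sigma(0)+\xi)=\ell_\sigma(t)+(1+t)\xi$. For small $\delta$, each $T_t$ is therefore a diffeomorphism of their union onto its image. By (10), the two classes have equal snapshots at all $t_j$. Their fields differ at every point of the support.

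Mollify $(\operatorname{dist}(\cdot,\mathcal K)-\varepsilon)_+$ for a small $\varepsilon$. This gives a smooth convex $\tau\ge0$ that vanishes near $\mathcal K$ and is positive at the finitely many points in (11). Let $h=\frac12|\cdot|^2+\gamma\tau$. For small $\delta$ we have $\nabla h(v)=v$ on the balls, and this is a gradient there.

It remains to check optimality. For $x=\ell_\sigma(0)+\xi$ and $y=\ell_{\sigma'}(1)+\xi'$ in the two supports, put
$$f_0(x)=\langle\sigma,\xi\rangle+\tfrac12|\xi|^2,\qquad f_1(y)=\tfrac12|\sigma'|^2+\langle\sigma',\xi'\rangle+\tfrac14|\xi'|^2 .$$
If $\sigma=\sigma'$, then $h(y-x)-f_1(y)+f_0(x)=|\xi-\xi'/2|^2$, which vanishes at $y=Tx$. If $\sigma\ne\sigma'$, then for small $\delta$ the value $\tau(y-x)$ is bounded below by a positive constant, so the same expression is positive for large $\gamma$. Weak duality shows that $T$ is $h$-optimal. ∎

## C Proofs from Section 5

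### C.1 Proof of Lemma 2

Write $B(x)=Dv(x)$. As in Proposition 2, $B(x)$ is diagonalizable with real eigenvalues $b$, and $1+tb>0$ for $t\in[0,1]$. We will make the expression inside the absolute value in (6) vanish at $z=v(x)$, together with its $z$-gradient.

**Step 1: one eigenvalue at a time.** Define
$$\Psi(b,x)=\int_0^1x\cdot\nabla r\big(v(x)-\lambda bx\big)\,d\lambda .$$
All $x$-derivatives below are taken with $b$ fixed. If $B(x)e=be$, then
$$e\cdot\nabla_x\Psi(b,x)=-\int_0^1\frac d{d\lambda}\Big[(1-\lambda)\,e\cdot\nabla r\big(v(x)-\lambda bx\big)\Big]d\lambda=e\cdot\nabla r(v(x)). \tag{12}$$

**Step 2: reduction to a polynomial in $b$.** Let
$$p(b,x)=\det(bI-B(x)),\qquad q(b)=\prod_{j=1}^{2d}(1+t_jb),\qquad f(b,x)=\chi(b)q(b)\Psi(b,x).$$
Here $\chi\in C_c^\infty(\mathbb R)$ equals one on the spectrum of $B(x)$ for all $x\in\mathbb B$ and all flows in $\mathcal F$. We construct a polynomial $\Pi(b,x)$ of degree less than $2d$ in $b$, with coefficients smooth in $x$, such that
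$$\nabla_x\Pi(b,x)=\nabla_xf(b,x)\quad\text{whenever }p(b,x)=0. \tag{13}$$
This is a case of smooth division (Mather, 1968). We give a direct proof, which also provides the bounds.

Let $\mathsf C(x)$ be the companion matrix of $p(\cdot,x)^2$. It represents multiplication by $b$ on polynomials modulo $p^2$. Applying $\mathsf C(x)^k$ to the constant polynomial $1$ gives the remainder $b^k-p^2Q_k$, where $Q_k$ has coefficients smooth in $x$. At a zero of $p$, this remainder has value $b^k$ and zero $x$-gradient.

Summing the exponential series shows that the polynomial $J_\xi(\cdot,x)=e^{i\xi\mathsf C(x)}1$ satisfies
$$J_\xi(b,x)=e^{i\xi b},\qquad\nabla_xJ_\xi(b,x)=0\qquad\text{whenever }p(b,x)=0 .$$
The eigenvalues of $\mathsf C$ are real, so Newton interpolation at these eigenvalues gives
$$\|e^{i\xi\mathsf C}\|\le\sum_{k<2d}\frac{(2|\xi|\,\|\mathsf C\|)^k}{k!}.$$
By Duhamel's formula, each $x$-derivative of $e^{i\xi\mathsf C(x)}$ also grows at most polynomially in $\xi$. These bounds are uniform on balls and over $\mathcal F$.

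Write $f(b,x)=\int\hat f(\xi,x)e^{i\xi b}d\xi$, and set
$$\Pi(b,x)=\operatorname{Re}\int\hat f(\xi,x)J_\xi(b,x)\,d\xi .$$
Since $f$ is smooth and compactly supported in $b$, the function $\hat f$ and its $x$-derivatives decay faster than any power of $\xi$. We may therefore differentiate under the integral, which proves (13). On any fixed ball, the same estimates bound the $C^{d+2}$ norms of the coefficients of $\Pi$ by $C\|r\|_{C^s(R\mathbb B)}$, for some finite $s,R$.

**Step 3: partial fractions.** The roots $-1/t_j$ of $q$ are simple, so
$$\frac{\Pi(b,x)}{q(b)}=\sum_{j=1}^{2d}\frac{t_j\,\alpha_j(x)}{1+t_jb},$$
where the $\alpha_j$ are fixed linear combinations of the coefficients of $\Pi$. Define
$$a_j=\alpha_j\circ T_{t_j}^{-1}\quad(j\ge1),\qquad a_0=r\circ v-\sum_{j\ge1}\alpha_j .$$
Then $\sum_ja_j(x+t_jv(x))=r(v(x))$.

Let $x\in\mathbb B$ and $B(x)e=be$. The chain rule, (13) and (12) give
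$$e\cdot\sum_{j\ge1}t_j\nabla a_j(T_{t_j}x)=\sum_{j\ge1}\frac{t_j\,e\cdot\nabla\alpha_j(x)}{1+t_jb}=\frac{e\cdot\nabla_x\Pi(b,x)}{q(b)}=e\cdot\nabla r(v(x)).$$
The eigenvectors span $\mathbb R^d$, so the $z$-gradients agree at $z=v(x)$ as well.

Multiply the $a_j$ by a fixed cutoff equal to one on the ball of radius $4+\sup_{\mathcal F}\|v\|_{L^\infty(\mathbb B)}$. The norm bounds follow from Step 2, and Taylor's formula in $z$ gives (6). ∎

### C.2 Proof of Theorem 4

Let $x,x+z\in\mathbb B$, and put $w(t)=z-v_t(x+tz)$. Since $\partial_tv_t+Dv_t\,v_t=0$, we have $\dot w=-Dv_t\,w$. Grönwall's inequality gives $|w(t)|\ge c|w(0)|$. Integrating (3) yields
$$h(z)-\phi_1(x+z)+\phi_0(x)\ge c_0|z-v(x)|^2, \tag{14}$$
where $c_0>0$ is uniform over $\mathcal F$. The left side vanishes at $z=v(x)$. We normalize $\phi(0)=0$.

Take $s,R,C$ from Lemma 2. By the Arzelà–Ascoli and Weierstrass theorems, there is a finite set of polynomials such that each cost in $\mathcal F$ is within $c_0/(2C)$ of one of them in $C^s(R\mathbb B)$. Choose $K\ge2d+1$ larger than all their degrees.

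Given $h$, choose such a polynomial $P$ and apply Lemma 2 to $r=h-P$. By (6) and (14),
$$\Gamma(x,z):=P(z)+\sum_{j=0}^{2d}a_j(x+t_jz)-\phi_1(x+z)+\phi_0(x)\ \ge\ \frac{c_0}2|z-v(x)|^2,$$
and $\Gamma$ vanishes at $z=v(x)$. By Lemma 1, $\Gamma(x,z)=\sum_{t\in\mathcal T}f_t(x+tz)$ for some smooth functions $f_t$. After a cutoff outside $\mathbb B$, their $C^d$ norms are bounded uniformly over $\mathcal F$. Integrating against $\pi'$ and subtracting the integral against the true plan proves (5).

For estimation, let $\hat\pi$ minimize $\sum_{t\in\mathcal T}\|\pi'_t-\hat\mu_t\|_*$ over plans $\pi'$ on $\mathbb B\times\mathbb B$. The true plan is feasible, so
$$\mathbb E\sum_{t}\|\hat\pi_t-\mu_t\|_*\le2\sum_t\mathbb E\|\hat\mu_t-\mu_t\|_*\le Cn^{-1/2}.$$
Let $\hat T$ minimize $\int|y-S(x)|^2d\hat\pi$ over a $C^d$ ball that contains an extension of $T|_{\mathbb B}$ for every flow in $\mathcal F$. Then $|\hat T-T|^2$ agrees on $\mathbb B$ with a function of bounded $C^d$ norm. Therefore
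$$\|\hat T-T\|^2_{L^2(\mu)}\le4\int|y-Tx|^2d\hat\pi+C\|\hat\pi_0-\mu\|_* .$$
Now (5) gives the rate. The lower bound is the one in Appendix A.3. ∎

### C.3 Proof of Corollary 1

Let $(h,v)$ and $(h',v')$ be any two global flows matching the first $2d+1$ snapshots, with plans $\pi$ and $\pi'$. Put $r=h-h'$ and $\mathcal E=\int|y-Tx|^2d\pi'$, where $T=\mathrm{Id}+v$. Using (14), then the $h'$-optimality of $\pi'$, and then (6), we get
$$c_0\mathcal E\le\int h(y-x)\,d(\pi'-\pi)\le\int r(y-x)\,d(\pi'-\pi)\le C\|h-h'\|_{C^s(R\mathbb B)}\,\mathcal E .$$
The constants depend only on $(h,v)$ and the times. Thus every matching flow whose cost lies in a certain $C^\infty$ neighborhood of $h$ has the plan $\pi$.

The space $C^\infty(\mathbb R^d)$ is second countable, so countably many such neighborhoods cover all matching costs. Hence there are only countably many matching plans. By (14), the true plan is uniquely optimal. By Lemma 1, each other matching plan shares only finitely many snapshots with it. Any time outside the union of these finite sets excludes them all. ∎
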